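\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\alg}{\textsf{DPMixSGD}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\title{What the Ascent Step Leaks:\\ Tight Output Privacy of Two-Timescale Min-Max Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private min-max algorithms such as \alg{} take a noisy descent step in one variable and a faster noisy ascent step in the other, and then publish a single iterate. Their privacy analyses charge for every step, so neither the sign nor the speed of the ascent plays any role. We ask whether these matter for the iterate that is published, and show that both do. Consider smooth nonconvex-strongly-concave losses on $N$ records, a small primal step $\eta$, a dual step $\tau\eta$, and $T/\eta$ iterations with primal noise variance of order $1/\eta$. We prove that the output has privacy parameter $\widetilde O((1+\sqrt T/\tau)/N)$, whereas composition gives at best $\widetilde O(\sqrt T/N)$. The proof needs no convexity in the primal variable, no bounded domain and no mixing of the primal iterates. We also give one loss in two scalar variables for which the term $\sqrt T/(\tau N)$ is attained for every $\tau$, however much dual noise is added. The longest private run therefore has length $\widetilde\Theta(\theta^2\tau^2N^2)$ at privacy level $\theta$. Faster ascent amplifies privacy, but no finite speed stops the leak.
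\end{abstract}

\section{Introduction}

Min-max problems describe robust learning, adversarial training and AUC maximization. When the training data are sensitive and spread over a network, the agents can protect them by perturbing their gradients. Quan, Wang, Zhai, Fang and Liu~\cite{quan} follow this approach in \alg, which combines variance reduction, gradient tracking and Gaussian noise. It outputs the network average of the primal variable at one random iteration.

Their definition of differential privacy (DP) concerns this output, while their accounting adds up a cost for every iteration. As in~\cite{kang}, they treat the two players alike, on the ground that a noisy gradient reveals the same amount whether it is used to descend or to ascend. This is right for an observer who sees all the gradients. We ask what happens for an observer who sees only the output:
\begin{quote}
\emph{Does it matter for privacy that the second player ascends, and does it matter how fast?}
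\end{quote}
Three difficulties stand in the way of an answer.
\begin{itemize}
\item The usual arguments for hidden iterates rely on contraction, a bounded domain or mixing. None is available for a nonconvex primal problem on $\R^{d_1}$.
\item Descent-ascent is not a reversible process. The irreversible part of its drift stays of order one however fast the dual variable moves.
\item Convergence to an averaged process is not enough. The averaging error has to be compared between adjacent datasets, over times much longer than the time on which two trajectories stay close.
\end{itemize}

Let $\tau=\eta_y/\eta_x$ be the ratio of the step sizes, and let $T$ be $\eta_x$ times the number of iterations. Our results are the following.
\begin{itemize}
\item \textbf{Fast ascent amplifies privacy.} In the small-step limit the output has privacy parameter $\widetilde O((1+\sqrt T/\tau)/N)$ (Theorem~\ref{thm:up}). For $T\ge\tau^2$ this improves on composition by a factor $\tau$ when both gradients receive the same noise, as in~\cite{quan}. The dual noise can also be lowered by a factor $\sqrt\tau$ without changing the bound, and the improvement is then $\tau^{3/2}$.
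\item \textbf{The rate is tight.} For one explicit loss, a single record gives the primal iterate a velocity of order $1/(\tau N)$. This forces privacy parameter $\Omega(\min\{1,\sqrt T/(\tau N)\})$, and eventually reveals the record (Theorem~\ref{thm:low}).
\item \textbf{Both bounds apply on the network.} They hold for \alg{} with stochastic gradients on any connected graph, once the step size is polynomially small in $1/T$ and in the additive privacy parameter (Theorem~\ref{thm:net}).
\end{itemize}

\section{Related works}

\subsection{Min-max optimization}

\alg{} adds noise to DM-HSGD~\cite{xian}, which uses the STORM estimator~\cite{storm}. A large ratio $\tau$ is the standard way to make descent-ascent converge on nonconvex-strongly-concave problems~\cite{lin,doan}. In~\cite{quan} it is $10\kappa^2$, where $\kappa$ is the condition number. Private descent-ascent methods with a curator appear in~\cite{yang,kang,zhang,xu}. They control privacy by composition over the iterations. To our knowledge, the effect of $\tau$ on the privacy of the output has not been studied.

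\subsection{Differential privacy with hidden iterates}

Hiding the iterates amplifies privacy in convex minimization~\cite{feldman,chourasia,at}. Asoodeh and Diaz~\cite{ad} and Chien and Li~\cite{cl} obtain convergent bounds for nonconvex minimization by using the diameter of the domain. Annamalai~\cite{annamalai} shows that a nonconvex loss designed for the parameters of DP-SGD can defeat amplification. Ganesh, Thakurta and Upadhyay~\cite{gtu} prove composition in continuous time. Composition is the best earlier guarantee that we know for our setting, and Table~\ref{tab} compares it with ours.

Several ideas in our proofs come from elsewhere. Harel et al.~\cite{harel} use entropy monotonicity to bound the generalization error of Langevin dynamics at all times. In statistical physics, entropy production is used to bound the response to a perturbation~\cite{ds,pae,chun}, and Lemma~\ref{lem:resp} is an inequality of this kind. We use antisymmetric stream matrices as in~\cite{osada}, correctors as in homogenization~\cite{ps}, and the Helffer--Sj\"ostrand representation~\cite{hs}. Our first reference density is the adiabatic state of a system with two temperatures~\cite{an}, one of them here negative. Our hard instance is a Brownian ratchet~\cite{reimann}. The main new steps are a decomposition of the descent-ascent drift with remainder $\widetilde O(1/\tau)$ that can be differentiated in the data, and a ratchet estimate that is uniform in $\tau$ and in the dual noise.

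\begin{table}[h]
\centering
\caption{Privacy parameter for small steps and $\tau^2\lesssim T\lesssim\tau^2N^2$, up to logarithms. The first row is meaningful while its entries are at most $1$.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
 & $\sigma_y=\sigma_x$ & $\sigma_y=\sigma_x/\sqrt\tau$\\ \hline
Composition, as in \cite{yang,kang,gtu} & $\sqrt T/N$ & $\sqrt{\tau T}/N$\\ \hline
Upper bound (Theorem~\ref{thm:up}) & $\sqrt T/(\tau N)$ & $\sqrt T/(\tau N)$\\ \hline
Lower bound (Theorem~\ref{thm:low}) & $\sqrt T/(\tau N)$ & $\sqrt T/(\tau N)$\\ \hline
\end{tabular}
\end{table}

\section{Problem Formulation and Motivation}

\subsection{Problem formulation}

Each of $m$ agents holds $n$ records. The whole dataset $S$ has $N=mn$ records, and the problem is
\[
\min_{x\in\R^{d_1}}\max_{y\in\R^{d_2}} f_S(x,y),\qquad f_S(x,y)=\frac1N\sum_{z\in S}F(x,y;z).
\]
The agents communicate through a symmetric doubly stochastic matrix $\mathbf W$ with $\lambda=\|\mathbf W-\mathbf 1\mathbf 1^\top/m\|_2<1$. Two datasets are adjacent if they differ in one record.

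\begin{definition}
A mechanism $\mathcal A$ is $(\theta,\gamma)$-DP if $\mathbb P[\mathcal A(S)\in O]\le e^\theta\,\mathbb P[\mathcal A(S')\in O]+\gamma$ for all adjacent $S,S'$ and all measurable $O$.
\end{definition}

Our mechanisms release one averaged iterate. The observer knows the loss, the parameters and the starting point, but does not see the messages between agents.

\subsection{A motivating example}

Take $d_1=d_2=1$, records $z\in\{0,1\}$, a small constant $a>0$, and
\begin{equation}\label{eq:hard}
F(x,y;z)=a\tanh(y)\cos x+az\sin 2x-\tfrac12y^2 .
\end{equation}
If the dual player answered exactly, $x$ would diffuse in a periodic potential and would have no mean velocity on any dataset. The actual dual player fluctuates and lags behind. When all records are $0$, the symmetry $x\mapsto-x$ still rules out a velocity. One record equal to $1$ breaks this symmetry. We will show that the resulting displacement has order $T/(\tau N)$, while the fluctuations have order $\sqrt T$.

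\section{Solution Approach}

\subsection{Preliminaries}

We recall \alg{} in matrix form. Row $i$ of $\mathbf Z_k$ is the pair $(x,y)$ held by agent $i$. All agents start at a common public point, which we take to be the origin. Row $i$ of $\mathbf F_k(\mathbf Z)$ is the gradient at row $i$ of $\mathbf Z$, averaged over a fresh batch drawn uniformly from the records of agent $i$. Any batch sizes are allowed. With $\mathsf D=\diag(-I_{d_1},\tau I_{d_2})$, $\mathbf G_0=\mathbf F_0(\mathbf Z_0)$ and $\mathbf V_{-1}=\mathbf G^*_{-1}=0$, the updates are
\begin{equation}\label{eq:alg}
\begin{aligned}
\mathbf G_k&=\mathbf F_k(\mathbf Z_k)+(1-\beta)\big(\mathbf G_{k-1}-\mathbf F_k(\mathbf Z_{k-1})\big),&
\mathbf G_k^*&=\mathbf G_k+\mathbf N_k,\\
\mathbf V_k&=\mathbf W(\mathbf V_{k-1}+\mathbf G_k^*-\mathbf G_{k-1}^*),&
\mathbf Z_{k+1}&=\mathbf W(\mathbf Z_k+\eta\mathbf V_k\mathsf D).
\end{aligned}
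\end{equation}
The entries of $\mathbf N_k$ are independent centered Gaussians, with variance $\sigma_x^2$ in the primal block and $\sigma_y^2$ in the dual block. A bar denotes the average over agents. We write
\[
\sigma_x^2=\frac{2m}{\eta},\qquad \sigma_y^2=\frac{\sigma_x^2}{q\tau},\qquad \tau\ge1,\quad 0<q\le1 .
\]
The first equation fixes the primal temperature $\eta\sigma_x^2/(2m)$ at $1$. Any other fixed value reduces to this one by rescaling $F$. Equal noise in the two blocks corresponds to $q=1/\tau$.

\subsection{The small-step dynamics}

As $\eta\to0$, the network average at iteration $t/\eta$ converges to the solution of
\begin{equation}\label{eq:sde}
dx_t=-\nabla_xf_S\,dt+\sqrt2\,dB_t,\qquad
dy_t=\tau\nabla_yf_S\,dt+\sqrt{2\tau/q}\,dB_t',\qquad (x_0,y_0)=0,
\end{equation}
where $B,B'$ are independent Brownian motions. Theorem~\ref{thm:net} makes this precise. By Girsanov's theorem, releasing the whole path up to time $T$ costs $\widetilde O(\sqrt{(1+q\tau)T}/N)$. This is the composition bound.

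A \emph{release time} is a random $\zeta\in[0,T]$, independent of the data and of the process, with $\mathbb P[\zeta\le t]\le t/T$ for all $t\ge0$. This covers the last iterate and the uniformly random iterate of~\cite{quan}.

For the upper bound we write the generator of~\eqref{eq:sde} as an operator in divergence form plus a remainder drift. The first part is paid for once, by the entropy that the process can dissipate. Only the remainder is paid for per unit of time. Two corrections, each solving an equation in the dual variable with $x$ frozen, reduce the remainder to size $\widetilde O(1/\tau)$.

\section{Theoretical Analysis}

\subsection{Privacy guarantee}

\begin{assumption}[Smoothness]\label{a1}
Each $F(\cdot,\cdot;z)$ is $C^\infty$. The functions $\nabla_xF(x,y;z)$ and $\nabla_yF(x,0;z)$, and each derivative of $F$ of order at least two, are bounded uniformly in $x,y,z$.
\end{assumption}

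\begin{assumption}[Strong concavity]\label{a2}
There is $\mu>0$ with $\nabla_y^2F\preceq-\mu I$.
\end{assumption}

\begin{assumption}[Bounded influence]\label{a3}
The difference $F(\cdot,\cdot;z)-F(\cdot,\cdot;z')$ and its gradient are bounded uniformly in $z,z'$.
\end{assumption}

\begin{assumption}[Initial gap]\label{a4}
For all $S,x,y$ we have $f_S(x,y)\ge f_S(0,y)-\Delta_0$.
\end{assumption}

\begin{remark}
All four assumptions hold for a bounded loss with bounded derivatives minus a large enough multiple of $|y|^2$. In particular they hold for~\eqref{eq:hard}. We bound differences of dual gradients because a strongly concave function on $\R^{d_2}$ cannot have a bounded gradient.
\end{remark}

\begin{theorem}\label{thm:up}
Let Assumptions~\ref{a1}--\ref{a4} hold. There is a constant $C$, depending only on $d_1,d_2,\mu$ and the bounds in Assumptions~\ref{a1} and~\ref{a3}, with the following property. Let $\tau,T\ge1$ and $q,\gamma\in(0,1]$, and put
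\[
\ell=\log\frac{3\tau T}{q\gamma},\qquad
\theta=\frac CN\left(\sqrt{\ell(\Delta_0+\ell)}+\ell^{5/2}\,\frac{\sqrt T}{\tau}\right).
\]
If $\theta\le1$, then $(x_\zeta,y_\zeta)$ is $(\theta,\gamma)$-DP for every release time $\zeta$.
\end{theorem}

\begin{remark}
Up to time $\tau^2$ the bound grows only polylogarithmically. The constant $C$ does not depend on $\Delta_0$, on the heights of barriers, or on a mixing time of $x_t$. The proof is in Appendix~\ref{app:up}.
\end{remark}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:low}
There are absolute constants $a,c,C>0$ such that the following holds for the loss~\eqref{eq:hard}. Let $N\ge1$, $\tau\ge1$, $0<q\le1$ and $T\ge C\tau^2$, and let $\zeta$ be a release time. If $x_\zeta$ is $(\theta,\gamma)$-DP, then
\[
\theta^2+4\gamma\ \ge\ c\min\Big\{1,\frac{T}{\tau^2N^2}\Big\}.
\]
Moreover, a threshold test on $|x_\zeta|$ distinguishes two adjacent datasets with both error probabilities at most $C(\tau N/\sqrt T)^{1/2}$.
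\end{theorem}

\begin{remark}
The proof is in Appendix~\ref{app:low}. Suppose that $\theta$ and $\gamma/\theta^2$ are below a small constant, and that $\theta N\ge2C\sqrt{\ell(\Delta_0+\ell)}$ with $C$ as in Theorem~\ref{thm:up}. The two theorems then show that the longest horizon that is private in the worst case is $\widetilde\Theta(\theta^2\tau^2N^2)$. Composition certifies only $\widetilde\Theta(\theta^2N^2/(1+q\tau))$.
\end{remark}

\begin{remark}
The sign of the dual step enters through the factor $1+q$ in the irreversible drift $J$ of~\eqref{eq:J}. If the loss is strongly convex in $y$ and both players descend, the same calculation gives the factor $1-q$. Choosing $q=1$ then makes $J$ vanish, and the term $\sqrt T/\tau$ disappears from the proof of Theorem~\ref{thm:up}. For an ascending player, no noise level makes the factor vanish.
\end{remark}

\subsection{The decentralized algorithm}

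\begin{theorem}\label{thm:net}
Let Assumptions~\ref{a1}--\ref{a3} hold, and run~\eqref{eq:alg} with $\beta=\sqrt\eta$ for $K$ iterations, where $T=K\eta\ge1$. There are $C',\eta_0>0$, depending only on $F,\tau,q,m,\lambda$, such that for $\eta\le\eta_0$ the laws of $(\bar x_k,\bar y_k)_{k\le K}$ and $(x_{k\eta},y_{k\eta})_{k\le K}$ are within total variation distance $\varepsilon=C'\sqrt T\,\eta^{1/4}$. Consequently, for $\theta\le1$, the privacy statements of Theorems~\ref{thm:up} and~\ref{thm:low} hold for \alg{} with the additive parameter $\gamma$ replaced by $\gamma+4\varepsilon$ in their conclusions.
\end{theorem}

\begin{remark}
The proof is in Appendix~\ref{app:net}. A step size of order $\gamma^4/T^2$ suffices. We make no claim for a fixed step size as $T\to\infty$, or against a curious neighbor. The constant in Theorem~\ref{thm:up} depends on the dimensions, the temperature and the conditioning, and tightness refers to $N$, $T$, $\tau$ and $q$ only.
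\end{remark}

\section{Conclusion}

For the published iterate of noisy descent-ascent, the two players do not contribute to privacy in the same way. The long-run loss is $\widetilde\Theta(\sqrt T/(\tau N))$. Extra dual noise does not reduce it in the worst case, while a faster dual step does. The step-size ratio, usually chosen to obtain convergence, therefore also controls how long the algorithm can run privately.

\appendix

\section{Proof of the privacy guarantee}\label{app:up}

We write $\|\cdot\|$ for the supremum norm and $C_b^\infty$ for the bounded smooth functions with all derivatives bounded. For a positive weight $\pi$, put $\dv_\pi v=\pi^{-1}\nabla\cdot(\pi v)$. On a matrix field, $\dv_\pi$ acts column by column. If $H$ is antisymmetric, then $\dv_\pi(H\nabla\varphi)=(\dv_\pi H)\cdot\nabla\varphi$.

\subsection{Basic lemmas}

Let $A\succeq I$ be a constant symmetric matrix and put $|v|_A^2=v^\top Av$. Consider generators $\cL_r=\nabla\cdot A\nabla+b_r\cdot\nabla$ on $\R^d$, with $r$ in a compact interval. The drift is jointly smooth, and all its derivatives of positive order are bounded. Let $\nu_t$ be the density at time $t$, started from a density $\nu_0\in C_c^\infty$ that does not depend on $r$. We usually omit the index $r$.

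\begin{lemma}[Response bound]\label{lem:resp}
Suppose that
\begin{equation}\label{eq:dec}
b=A\nabla\log\pi+\dv_\pi H+R,
\end{equation}
where $\pi$ is a probability density and $H$ is antisymmetric. Suppose that $\log\pi$ and $H$ are jointly smooth with derivatives of polynomial growth, and that $\partial_r\log\pi\in C_b^\infty$. Let $0<\gamma\le1/3$. Assume that there are constants $B,M,\Omega_*$ and a function $\Omega$ such that, for all $r$,
\begin{gather}
\|\partial_r\log\pi\|,\ \|H\|,\ \|\partial_rH\|\le B,\qquad |A^{-1/2}R|,\ |A^{-1/2}\partial_rR|\le\Omega,\label{eq:hyp1}\\
\nu_0\le M\pi,\qquad \int\nu_t\Omega^2\varphi\le\Omega_*^2\int\nu_t\varphi\quad\text{whenever }t\le T\text{ and }\gamma\le\varphi\le1.\label{eq:hyp2}
\end{gather}
Put $\Lambda=\log(M/\gamma)+T\Omega_*^2$ and $D=\sqrt{\Lambda\log(1/\gamma)}$. Then for every $\phi\in C_b^\infty$ with values in $[\gamma,1]$, the function $p(r)=\int\nu_T\phi$ satisfies $|p'|\le CpD$, where $C$ depends only on $B$.
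\end{lemma}

\begin{proof}
Let $\phi_t=e^{(T-t)\cL}\phi$ and $u_t=\nu_t/\pi$. Then $\int\nu_t\phi_t=p\ge\gamma$ for all $t$. By~\eqref{eq:dec},
\begin{equation}\label{eq:form}
\pi\cL\varphi=\nabla\cdot\big(\pi(A+H)\nabla\varphi\big)+\pi R\cdot\nabla\varphi .
\end{equation}
The noise is additive, so the derivatives of the stochastic flow are bounded on finite time intervals. Hence the backward equation preserves $C_b^\infty$, and the forward equation preserves the Schwartz class. This justifies the integrations by parts below.

\emph{Step 1: energy estimates.} Call $(\tilde\nu,\tilde\phi)$ a \emph{comparable pair} on $[t_1,t_2]\subseteq[0,T]$ if its members solve the forward and backward equations there, in the classes just named, with $\nu\le\tilde\nu\le3\nu$ and $\phi\le\tilde\phi\le3\phi$. Put $\tilde u=\tilde\nu/\pi$ and
\[
\cE_1=\int_{t_1}^{t_2}\!\!\int\tilde\nu\frac{|\nabla\tilde\phi|_A^2}{\tilde\phi},\qquad
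\cE_2=\int_{t_1}^{t_2}\!\!\int\pi\tilde\phi\frac{|\nabla\tilde u|_A^2}{\tilde u},\qquad
\cE_3=\int_{t_1}^{t_2}\!\!\int\tilde\nu\tilde\phi\,\Omega^2 .
\]
The quantity $\cE_1$ is the increment of $\int\tilde\nu\tilde\phi\log\tilde\phi$, so $\cE_1\le18p\log(1/\gamma)$. By~\eqref{eq:hyp2}, $\cE_3\le9pT\Omega_*^2$.

For $\cE_2$, let $\mathcal S(t)=\int\tilde\nu_t\tilde\phi_t\log\tilde u_t$. Using~\eqref{eq:form},
\begin{align*}
\mathcal S'&=\int\pi\tilde u\,\cL\big(\tilde\phi(1+\log\tilde u)\big)-\int\pi\tilde u\log\tilde u\;\cL\tilde\phi\\
&=-\int\pi\tilde\phi\frac{|\nabla\tilde u|_A^2}{\tilde u}+\int\pi R\cdot(\tilde u\nabla\tilde\phi+\tilde\phi\nabla\tilde u).
\end{align*}
Here the terms containing $\nabla\tilde u\cdot(A+H)\nabla\tilde\phi$ cancel, and $\nabla\tilde u\cdot H\nabla\tilde u=0$. To justify the integrated identity, replace $u\log u$ by $(u+\delta)\log(u+\delta)-\delta\log\delta$ and let $\delta\downarrow0$. Dominated convergence applies because $|\nabla\tilde\nu|^2/\tilde\nu$ decays rapidly for a nonnegative Schwartz function. Young's inequality now gives
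\begin{equation}\label{eq:ent}
\mathcal S(t_2)+\tfrac12\cE_2\le\mathcal S(t_1)+\cE_1+\cE_3 .
\end{equation}

First apply~\eqref{eq:ent} to $(\nu,\phi)$ on $[0,t]$. Since $u_0\le M$, we get $\int\nu_t\phi_t\log u_t\le Cp\Lambda$. The negative part satisfies $u(\log u)_-\le u\log(1/\gamma)+\gamma$, and $\gamma\le p$. Therefore $\int\nu_t\phi_t|\log u_t|\le Cp\Lambda$ for all $t$. It follows that $|\mathcal S|\le Cp\Lambda$ for every comparable pair, and~\eqref{eq:ent} gives $\cE_2\le Cp\Lambda$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cross}
\int_{t_1}^{t_2}\!\!\int\pi\big(|\nabla\tilde u|_A+\Omega\tilde u\big)|\nabla\tilde\phi|_A\le\big(\sqrt{\cE_2}+\sqrt{\cE_3}\big)\sqrt{\cE_1}\le CpD .
\end{equation}
The integral $\int\tilde\nu_t\cL\tilde\phi_t$ does not depend on $t$, because $\cL\tilde\phi$ also solves the backward equation. Averaging it over time and using~\eqref{eq:form} and~\eqref{eq:cross}, we obtain
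\begin{equation}\label{eq:rate}
\Big|\int\tilde\nu_t\cL\tilde\phi_t\Big|\le\frac{CpD}{t_2-t_1}.
\end{equation}

\emph{Step 2: changing the clock.} Let $g\in C_b^\infty$ with $1\le g\le3$. We claim that
\begin{equation}\label{eq:clock}
\Big|\int_0^T\!\!\int g\,\nu_t\,\cL\phi_t\Big|\le CpD .
\end{equation}
For $t\le T/2$, evolve $g\nu_t$ forward and pair it with $\phi$ on $[t,T]$. This pair is comparable by positivity of the semigroup. So~\eqref{eq:rate} gives $|\int g\nu_t\cL\phi_t|\le CpD/T$.

For $t\ge T/2$, evolve $g\phi_t$ backward and pair it with $\nu$ on $[0,t]$. This gives $|\int\nu_t\cL(g\phi_t)|\le CpD/T$. Moreover,
\[
\int g\nu_t\cL\phi_t=\int\nu_t\cL(g\phi_t)-\frac d{dt}\int g\nu_t\phi_t,\qquad 0\le\int g\nu_t\phi_t\le3p .
\]
Integrating over the two halves of $[0,T]$ proves~\eqref{eq:clock}, since $D\ge1$.

\emph{Step 3: differentiating in $r$.} Duhamel's formula gives $p'=\int_0^T\!\int\nu_t(\partial_r\cL)\phi_t$. With $h=\partial_r\log\pi$, differentiation of~\eqref{eq:form} gives
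\[
\pi(\partial_r\cL)\varphi=-h\pi\cL\varphi+\nabla\cdot\big(\pi(hA+hH+\partial_rH)\nabla\varphi\big)+\pi(hR+\partial_rR)\cdot\nabla\varphi .
\]
Put $\varphi=\phi_t$, multiply by $u_t$ and integrate. The last two terms contribute at most $CpD$ by~\eqref{eq:hyp1} and~\eqref{eq:cross}. For the first term, subtract~\eqref{eq:clock} with $g=2$ from~\eqref{eq:clock} with $g=2+h/B$.
\end{proof}

We now construct the decomposition~\eqref{eq:dec} for descent-ascent. From here on, constants in this appendix depend only on the quantities allowed in Theorem~\ref{thm:up}. Let $S'$ be obtained from $S$ by replacing $z$ with $z'$, and put
\[
f=f_S+r\big(F(\cdot,\cdot;z')-F(\cdot,\cdot;z)\big),\qquad 0\le r\le1/N .
\]
This is a convex combination of $f_S$ and $f_{S'}$. Use the variable $s=\sqrt q\,y$ and put $U=-qf$. The generator of~\eqref{eq:sde} in the coordinates $(x,s)$ has
\[
A=\diag(I,\tau I),\qquad b=(-\nabla_xf,\,-\tau\nabla_sU).
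\]
Since $\nabla_s^2U=-\nabla_y^2f$, we have $\mu I\preceq\nabla_s^2U\preceq CI$ and $|\nabla_sU|\le C(1+|s|)$. Define
\[
\Psi(x)=\frac1q\log\int e^{-U}ds,\qquad \rho=e^{-U-q\Psi},\qquad \pi^0=e^{-\Psi}\rho .
\]
For fixed $x$, $\rho$ is a probability density in $s$, and $\nabla\Psi=\int\rho\nabla_xf\,ds$. As $\log\pi^0=qf-(1+q)\Psi$,
\begin{equation}\label{eq:J}
b=A\nabla\log\pi^0+(J,0),\qquad J=(1+q)(\nabla\Psi-\nabla_xf),\qquad\int\rho J\,ds=0 .
\end{equation}

Let $\partial^\alpha$ denote derivatives in $(r,x)$ only. Call a function of $(r,x,s)$ \emph{tame} if it is in $C_b^\infty$ and each $\partial^\alpha$ of it, including $\alpha=0$, is bounded by a constant $C_\alpha$. Bounds on its $s$-derivatives may depend on $q$. By the assumptions, $\nabla_xf$, $\partial_rf$, $\nabla_s^2U$ and $\partial^\alpha\nabla_sU$ for $\alpha\ne0$ are tame. For a first derivative $\partial$ in $(r,x)$,
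\[
\partial\,\E_\rho g=\E_\rho\partial g+q\operatorname{Cov}_\rho(g,\partial f).
\]
By induction, averaging under $\rho$ preserves tameness. So $J$, $\nabla_x\log\pi^0$ and $\partial_r\log\pi^0$ are tame. Below, $\dv_\rho$ acts in $s$ only.

\begin{lemma}[Two corrections]\label{lem:corr}
There is a tame $d_2\times d_1$ matrix field $\Xi$ whose columns satisfy $\dv_\rho\Xi_j=J_j$. The tame field
\[
\tilde J=\sum_j\big(\partial_{x_j}\Xi_j+\Xi_j\,\partial_{x_j}\log\pi^0\big)
\]
can be written as $\tilde J=\nabla_sw+\dv_\rho\Gamma$, where $\Gamma$ is tame and antisymmetric, every derivative of $w$ is $O(1+|s|)$ for fixed $q$, and
\[
|\partial^\alpha w|\le C_\alpha(1+|s|),\qquad|\nabla_s\partial^\alpha w|\le C_\alpha\log(2/q)\,(1+|s|)^2 .
\]
\end{lemma}

\begin{proof}
In this proof $\nabla=\nabla_s$. Freeze $(r,x)$. Let $\cD=\Delta_s-\nabla U\cdot\nabla$, with semigroup $P_t$ and diffusion $Y_t$ started at $s$.

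\emph{Two basic estimates.} Since $\nabla^2U\succeq\mu I$, the gradient bound and the reverse local Poincar\'e inequality~\cite[Theorem 4.7.2]{bgl} give
\[
\|\nabla P_tg\|\le e^{-\mu t}\|\nabla g\|,\qquad\|\nabla P_tg\|\le\Big(\frac{\mu}{e^{2\mu t}-1}\Big)^{1/2}\|g\| .
\]
Differentiate $\varphi=P_t\varphi-\int_0^tP_{t'}\cD\varphi\,dt'$ and let $t\to\infty$. For smooth Lipschitz $\varphi$ this gives
\begin{equation}\label{eq:grad}
\|\nabla\varphi\|\le C\|\cD\varphi\| .
\end{equation}

The Jacobian $Q_t=\partial Y_t/\partial s$ solves $\dot Q=-\nabla^2U(Y_t)Q$, so $|Q_t|\le e^{-\mu t}$. For a vector field $k\in C_b^\infty$, the Feynman--Kac formula shows that
\begin{equation}\label{eq:hs}
\omega=-\int_0^\infty\E\big[Q_t^\top k(Y_t)\big]dt\quad\text{solves}\quad(\cD-\nabla^2U)\omega=k,\qquad\|\omega\|\le\|k\|/\mu .
\end{equation}
It\^o's formula applied to $Q_t^\top\omega(Y_t)$ shows that there is no other solution in $C_b^\infty$.

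This $\omega$ is in $C_b^\infty$ jointly in $(r,x,s)$. Indeed, each derivative of $Y_t$ solves a linear ordinary differential equation with matrix $-\nabla^2U(Y_t)\preceq-\mu I$. Its forcing is a polynomial in lower derivatives with bounded coefficients, so it is bounded uniformly in time. Each derivative of $Q_t$ solves such an equation with forcing linear in lower derivatives of $Q_t$, so it is $O(e^{-\mu t/2})$.

\emph{The first correction.} Put $\Xi_j=-\nabla\int_0^\infty P_tJ_j\,dt$. The integral converges because $J_j$ is Lipschitz with mean zero, and $\dv_\rho\Xi_j=J_j$. This is~\eqref{eq:hs} with $k=\nabla J_j$, so $\Xi_j\in C_b^\infty$. Each $\partial^\alpha\Xi_j$ is a bounded gradient field, and
\[
\dv_\rho\partial^\alpha\Xi_j=\partial^\alpha J_j+\sum_{0<\alpha'\le\alpha}\tbinom{\alpha}{\alpha'}\,\partial^{\alpha'}\nabla U\cdot\partial^{\alpha-\alpha'}\Xi_j .
\]
By~\eqref{eq:grad} and induction on $|\alpha|$, $\Xi$ is tame. Hence so is $\tilde J$.

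\emph{The second correction.} Let $\omega$ solve~\eqref{eq:hs} with $k=\tilde J$. Put $w=\dv_\rho\omega$ and $\Gamma_{ij}=\partial_{s_i}\omega_j-\partial_{s_j}\omega_i$. Expanding the derivatives gives $\nabla w+\dv_\rho\Gamma=(\cD-\nabla^2U)\omega=\tilde J$. Also
\[
(\cD-\nabla^2U)\partial^\alpha\omega=\partial^\alpha\tilde J+\sum_{0<\alpha'\le\alpha}\tbinom{\alpha}{\alpha'}\big(\partial^{\alpha'}\nabla U\cdot\nabla+\partial^{\alpha'}\nabla^2U\big)\partial^{\alpha-\alpha'}\omega .
\]
Inductively, \eqref{eq:hs} bounds $\partial^\alpha\omega$, this equation then bounds $\cD\partial^\alpha\omega$, and~\eqref{eq:grad} bounds $\nabla\partial^\alpha\omega$. So $\omega$, $\nabla\omega$ and $\Gamma$ are tame. The identity $w=\nabla\cdot\omega-\nabla U\cdot\omega$ gives all claims on $w$ except the last.

\emph{Second derivatives.} It remains to bound $\nabla^2\partial^\alpha\omega$. We use two interior estimates for a smooth function $\varphi$, with $[\cdot]$ the H\"older seminorm of exponent $1/2$ on the unit ball around $s$ and suprema over the ball of radius $2$:
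\begin{align*}
[\nabla\varphi]&\le C\big(\sup|\nabla\varphi|+\sup|\Delta_s\varphi|\big),\\
|\nabla^2\varphi(s)|&\le C\big(\sup|\nabla\varphi|+\log(2/q)\sup|\Delta_s\varphi|+\sqrt q\,[\Delta_s\varphi]\big).
\end{align*}
The first is the interior $C^{1,1/2}$ estimate~\cite[Theorem 8.32]{gt}. The second follows from the formula for the Hessian of a Newtonian potential~\cite[Lemma 4.2]{gt}, by splitting the singular integral at radius $q$. Both are immediate if $d_2=1$.

The components of $\partial^\alpha\omega$, and the potentials of the fields $\partial^\alpha\Xi_j$, have bounded gradient and bounded image under $\cD$. Their Laplacians are thus at most $C_\alpha(1+|s|)$ on the ball. The first estimate gives $[\nabla\partial^\alpha\omega]+[\partial^\alpha\Xi]\le C_\alpha(1+|s|)$. Next,
\[
\Delta_s\partial^\alpha\omega=\partial^\alpha\big(\tilde J+\nabla^2U\,\omega+(\nabla U\cdot\nabla)\omega\big).
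\]
The functions $\partial^{\alpha}\nabla U$, $\partial^{\alpha}\nabla^2U$ and $\partial^{\alpha}\nabla_x\log\pi^0$ are $C_\alpha q^{-1/2}$-Lipschitz in $s$. Hence $[\Delta_s\partial^\alpha\omega]\le C_\alpha q^{-1/2}(1+|s|)^2$. The second estimate gives $|\nabla^2\partial^\alpha\omega|\le C_\alpha\log(2/q)(1+|s|)^2$, and the last claim follows.
\end{proof}

\begin{lemma}[Decomposition]\label{lem:dec}
The drift $b$ has a decomposition~\eqref{eq:dec} with the regularity required in Lemma~\ref{lem:resp}. It satisfies~\eqref{eq:hyp1} with
\[
B=C,\qquad\Omega=C\Big(\frac1{\sqrt T}+\frac{\log(2/q)(1+|s|)^2}{\tau}\Big).
\]
On the unit ball, $\pi\ge c\,e^{-\Delta_0}T^{-d_1/2}$.
\end{lemma}

\begin{proof}
Let $\chi(s)\in[0,1]$ be smooth, equal to $1$ for $|s|\le\sqrt\tau$ and to $0$ for $|s|\ge2\sqrt\tau$, with $|\nabla\chi|\le C/\sqrt\tau$. Define
\[
V=\frac{\chi w}{\tau}-\sqrt{\frac{1+|x|^2}{T}},\qquad\pi=\frac{\pi^0e^V}{\int\pi^0e^V},\qquad
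H=\begin{pmatrix}0&-\Xi^\top\\ \Xi&\chi\Gamma\end{pmatrix}.
\]
Lemma~\ref{lem:corr} shows that $\chi w/\tau$, $H$ and their $r$-derivatives are bounded by $C$. So $\partial_r\log(\pi^0e^V)$ is bounded by $C$, and normalization at most doubles this bound.

Assumption~\ref{a4} gives $\Psi\ge\Psi(0)-\Delta_0$, so $\int\pi^0e^V\le Ce^{\Delta_0-\Psi(0)}T^{d_1/2}$. On the unit ball we have $\rho\ge c$ and $\Psi\le\Psi(0)+C$. This proves the lower bound on $\pi$.

By construction, $\dv_{\pi^0}H=(J,\,-\tilde J+\dv_\rho(\chi\Gamma))$ and $\dv_\pi H=\dv_{\pi^0}H+H^\top\nabla V$. Also $A\nabla V=(\nabla_xV,\nabla_s(\chi w))$. Combining these with~\eqref{eq:J} and Lemma~\ref{lem:corr}, the remainder in~\eqref{eq:dec} is
\[
R=\big(-\nabla_xV,\ (1-\chi)\tilde J-w\nabla\chi-\Gamma^\top\nabla\chi\big)-H^\top\nabla V .
\]
The terms containing $\nabla V$ are bounded by a multiple of $T^{-1/2}+\log(2/q)(1+|s|)^2/\tau$. The remaining term lies in the dual block, is bounded by $C$, and vanishes for $|s|<\sqrt\tau$. After multiplication by $A^{-1/2}$ it is at most $C\tau^{-1/2}\mathbf 1\{|s|\ge\sqrt\tau\}\le C|s|/\tau$. Lemma~\ref{lem:corr} gives the same estimates for $\partial_rR$.
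\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}

It suffices to prove $(\theta,8\gamma)$-DP for $\gamma\le1/8$. Fix a time $t\in[\gamma,T]$.

\emph{Smoothing the start.} The drift $b$ is $C\tau/q$-Lipschitz. Put $t_0=\gamma q/\tau\le t$. Two starting points at distance $\delta$ can be joined by time $t_0$ by adding a drift of size $C\delta/t_0$ to one process. By Girsanov's theorem and Pinsker's inequality, the laws at time $t_0$, and hence at time $t$, are within total variation $C\delta/\sqrt{t_0}$. Take $\delta=c\gamma\sqrt{t_0}$. Let $\nu_0\le C\delta^{-d_1-d_2}$ be a smooth density supported in the ball of radius $\delta$ about the origin. Starting from $\nu_0$ changes the law at time $t$ by at most $\gamma$. Lemma~\ref{lem:dec} gives $\nu_0\le M\pi$ with $\log M\le\Delta_0+C\ell$.

\emph{The dual tail.} We have $s\cdot\nabla_sU\ge\mu|s|^2-C|s|$. Hence $\cL e^{c|s|^2}\le\tau(C-e^{c|s|^2})$ for small $c$, and $\E e^{c|s_{t'}|^2}\le C$ at all times $t'$. The region $|s|^2>C\log(1/\gamma)$ therefore contributes at most $\gamma$ to $\E(1+|s_{t'}|)^4$. For $\gamma\le\varphi\le1$ it follows that
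\[
\int\nu_{t'}(1+|s|)^4\varphi\le C\log^2(1/\gamma)\int\nu_{t'}\varphi .
\]
So~\eqref{eq:hyp2} holds with $\Omega_*^2=C(1/T+\ell^4/\tau^2)$.

\emph{Conclusion.} Apply Lemma~\ref{lem:resp} with horizon $t$. Then $\Lambda\le C(\Delta_0+\ell+\ell^4T/\tau^2)$. Integrating $|(\log p)'|\le C\sqrt{\Lambda\ell}$ over $r\in[0,1/N]$ gives $p(1/N)\le e^\theta p(0)$. By approximation, this holds for $\phi=\gamma+(1-\gamma)\mathbf 1_O$ with any Borel set $O$. For the smoothed start and $\theta\le1$ we get
\[
\mathbb P_{S'}[O]\le e^\theta\,\mathbb P_S[O]+\frac{(e^\theta-1)\gamma}{1-\gamma}\le e^\theta\,\mathbb P_S[O]+3\gamma .
\]
Undoing the smoothing adds at most $(1+e)\gamma$. Finally, average over $\zeta$. The event $\zeta<\gamma$ has probability at most $\gamma$, so the total additive error is at most $8\gamma$. \qed

\section{Proof of the lower bound}\label{app:low}

Constants in this appendix are absolute. We again use $s=\sqrt q\,y$, and put
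\[
\psi(s)=\tanh(s/\sqrt q),\qquad g=a\psi(s)\cos x+r\sin2x .
\]
The all-zero dataset $S$ corresponds to $r=0$. The dataset $S'$ with a single $1$ corresponds to $r=a/N$. The generator is $\cL=\cL_0+\cB$, where
\[
\cL_0=\partial_x^2+\tau\mathcal O,\qquad\mathcal O=\partial_s^2-s\partial_s,\qquad\cB=-g_x\partial_x+\tau qg_s\partial_s .
\]
Brackets $\langle\cdot\rangle$ denote the mean for $x$ uniform on $\mathbb T=\R/2\pi\mathbb Z$ and $s$ standard normal.

\subsection{Basic lemmas}

\begin{lemma}[Corrector]\label{lem:vel}
For $(a,r)$ in a fixed complex polydisc about $0$, there are a number $v(a,r)$ and a smooth function $\xi=\xi_{a,r}$ on $\mathbb T\times\R$ with $\cL(x+\xi)=v$. They satisfy
\[
|\xi|\le C(1+|s|),\quad|\xi_{a,r}-\xi_{a,0}|\le C|r|(1+|s|),\quad|\xi_x|\le C,\quad|\xi_s|+|\xi_{xs}|\le C/\tau .
\]
The function $v$ is holomorphic, is even in $a$, vanishes when $ar=0$, and satisfies $|v|\le C/\tau$. The function $\xi_{a,0}$ is odd in $x$.
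\end{lemma}

\begin{proof}
The heat kernel on $\mathbb T$ and Mehler's formula give
\[
\|\partial_xe^{t\cL_0}\varphi\|\le Ct^{-1/2}e^{-t/2}\|\varphi\|,\qquad\|\partial_se^{t\cL_0}\varphi\|\le(e^{2\tau t}-1)^{-1/2}\|\varphi\| .
\]
Hence $\cR\varphi=\int_0^\infty(e^{t\cL_0}\varphi-\langle\varphi\rangle)\,dt$ is well defined and has mean zero, and
\[
\cL_0\cR\varphi=\langle\varphi\rangle-\varphi,\qquad\|\partial_x\cR\varphi\|+\tau\|\partial_s\cR\varphi\|\le C\|\varphi\|,\qquad|\cR\varphi|\le C(1+|s|)\|\varphi\| .
\]
The operator $\cR$ commutes with $\partial_x$, and $|q\psi'|\le1$. So $\cB\cR$ has norm at most $C(|a|+|r|)$ on the space of functions with $\varphi,\varphi_x$ bounded and continuous, normed by $\|\varphi\|+\|\varphi_x\|$. On a small fixed polydisc define
\begin{equation}\label{eq:neumann}
\varphi=\sum_{j\ge0}(\cB\cR)^j(-g_x),\qquad\xi=\cR\varphi,\qquad v=\langle\varphi\rangle .
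\end{equation}
Then $\cL(x+\xi)=-g_x+v-\varphi+\cB\cR\varphi=v$ in distributions, and $\xi$ is smooth by elliptic regularity. The estimates on $\xi$ and the holomorphy of $v$ follow from the series.

For $r=0$, the function $g_x$ is odd in $x$ and $\cB\cR$ preserves parity. So $\xi$ is odd and $v=0$. Translating $x$ by half a period changes $a$ to $-a$, so $v$ is even in $a$.

To bound $v$, use~\eqref{eq:J} with $\Psi=q^{-1}\log\E_se^{qg}$ and $\pi^0=\exp(-s^2/2+qg-(1+q)\Psi)$, where $\E_s$ is the Gaussian mean. These formulas remain valid for small complex parameters, and $|\Psi|+|J|\le C(|a|+|r|)$. With $X=x+\xi$ we have $v\pi^0=\nabla\cdot(\pi^0A\nabla X)+\pi^0JX_x$. Integrate over $\mathbb T\times\R$. The divergence integrates to zero because $\nabla X$ is bounded and periodic. Since $\int\pi^0J\,ds=0$,
\[
v\int\pi^0=\int\pi^0J\,\big(\xi_x(x,s)-\xi_x(x,0)\big).
\]
The right side is $O(1/\tau)$, and $|\int\pi^0|\ge c$ on a small polydisc. If $a=0$, then $J=0$ and so $v=0$.
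\end{proof}

\begin{lemma}[Velocity]\label{lem:coef}
For a small enough absolute constant $a>0$, we have $c/(\tau N)\le|v(a,a/N)|\le C/(\tau N)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:vel} and Cauchy's estimates for the bounded function $\tau v$,
\[
v(a,r)=a^2r\big(c_*+O((|a|+|r|)/\tau)\big),
\]
where $c_*$ is the coefficient of $a^2r$ in the cubic term $\langle\cB\cR\cB\cR(-g_x)\rangle$ of~\eqref{eq:neumann}. It suffices to show that $|c_*|\ge c/\tau$.

Put $\phi=(1-\tau\mathcal O)^{-1}\psi$. Then
\[
\xi_1:=\cR(-g_x)=a\phi\sin x-\tfrac r2\cos2x .
\]
Integration by parts gives $\langle\cB\varphi\rangle=\langle\varphi\,(g_{xx}-q\tau\mathcal Og)\rangle$, and $\cR$ is self-adjoint. So the cubic term equals $\langle m_1\,\cB\xi_1\rangle$, where
\[
m_1=\cR(g_{xx}-q\tau\mathcal Og)=(1+q)\cR g_{xx}+qg=a\big(q\psi-(1+q)\phi\big)\cos x-r\sin2x .
\]
Directly,
\[
\cB\xi_1=\tfrac{a^2}2(\psi\phi+q\tau\psi'\phi')\sin2x+ar(\psi\sin x\sin2x-2\phi\cos x\cos2x)-r^2\sin4x .
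\]
We have $\langle\cos x\sin x\sin2x\rangle=\langle\cos^2x\cos2x\rangle=\frac14$ and $\tau\langle\psi'\phi'\rangle=\langle\psi(\psi-\phi)\rangle$. Therefore
\[
4c_*=-\big\langle\psi\phi+q\psi(\psi-\phi)\big\rangle+\big\langle(q\psi-(1+q)\phi)(\psi-2\phi)\big\rangle=-2(1+q)\langle\phi(\psi-\phi)\rangle .
\]
Let $\psi_k$ be the coefficients of $\psi$ in the orthonormal Hermite basis. Then
\[
c_*=-\frac{1+q}2\sum_{k\ge1}\psi_k^2\,\frac{k\tau}{(1+k\tau)^2},\qquad\text{so}\qquad|c_*|\ge\frac{\psi_1^2}{8\tau}.
\]
Finally, $\psi_1=\langle s\tanh(s/\sqrt q)\rangle\ge\langle s\tanh s\rangle>0$ because $q\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

For two laws $P,P'$ put $\mathsf H^2=\int(\sqrt P-\sqrt{P'})^2$. This is at most their Kullback--Leibler divergence. By Cauchy--Schwarz,
\begin{equation}\label{eq:hell}
|\E'\varphi-\E\varphi|^2\le2\,(\E\varphi^2+\E'\varphi^2)\,\mathsf H^2 .
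\end{equation}
On the set $P\ge P'$, comparison with $\min\{P,e^\theta P'\}$ gives $(\sqrt P-\sqrt{P'})^2\le2(P-e^\theta P')_++\theta^2P/2$. The symmetric bound holds on the complement. Thus $(\theta,\gamma)$-DP implies $\mathsf H^2\le\theta^2+4\gamma$.

Let $\E,\E'$ refer to $S,S'$. Put $r=a/N$, $v=v(a,r)$ and $Z_t=(x_t,s_t)$. Under both laws the second moment of $s_t$ is at most $C$, as in Appendix~\ref{app:up}. Under $S'$, It\^o's formula and Lemma~\ref{lem:vel} show that $x_t+\xi_{a,r}(Z_t)-vt$ is a martingale with quadratic variation at most $Ct$. The same holds under $S$ with $\xi_{a,0}$ and velocity $0$. Hence
\begin{equation}\label{eq:var}
\E x_\zeta^2\le CT,\qquad\E'(x_\zeta-v\zeta)^2\le CT .
\end{equation}

Under $S$ the process is symmetric in $x$, so $\E x_t=\E\xi_{a,0}(Z_t)=0$. Also $\xi_{a,0}(0)=0$. The two drifts differ only in the $x$-coordinate, by at most $2r$. By Girsanov's theorem, the divergence between the laws of $Z_t$ is at most $r^2t$. So~\eqref{eq:hell} gives $|\E'\xi_{a,0}(Z_t)|\le Cr\sqrt t$. Together with the bound on $\xi_{a,r}-\xi_{a,0}$, the martingale identity gives
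\[
|\E'x_t-vt|\le C(1+\sqrt t)/N .
\]
A release time has mean at least $T/2$. By Lemma~\ref{lem:coef}, if $T\ge C\tau^2$ with $C$ large, then $|\E'x_\zeta-\E x_\zeta|\ge|v|T/4$. For the laws of $x_\zeta$, \eqref{eq:hell} and~\eqref{eq:var} now yield
\[
\theta^2+4\gamma\ge\mathsf H^2\ge\frac{c\,v^2T^2}{T+v^2T^2}\ge c'\min\Big\{1,\frac T{\tau^2N^2}\Big\}.
\]

For the test, put $\varsigma=|v|\sqrt T$. We may assume $\varsigma\ge1$. Declare $S'$ when $|x_\zeta|\ge\sqrt{T\varsigma}$. By~\eqref{eq:var}, the error under $S$ is at most $C/\varsigma$. The error under $S'$ is at most $C/\varsigma+\mathbb P[|v|\zeta\le2\sqrt{T\varsigma}]\le C/\sqrt\varsigma$. \qed

\section{Proof of the transfer to the network}\label{app:net}

Here $\|\cdot\|$ is the root mean square Frobenius norm. Constants $C'$ depend only on $F,\tau,q,m,\lambda$, and $\eta$ is small in terms of these.

\emph{Moment bounds.} Summation by parts in~\eqref{eq:alg} gives
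\[
\mathbf V_k=\mathbf W\mathbf G_k^*+\sum_{j<k}\mathbf W^{k-j}(\mathbf W-I)\mathbf G_j^* .
\]
Thus $\bar{\mathbf V}_k=\bar{\mathbf G}_k^*$. The spectral norm of $\mathbf W^i(\mathbf W-I)$ is at most $2\lambda^i$, so $\|\mathbf V_k\|\le C'\max_{j\le k}\|\mathbf G_j^*\|$.

We show by induction that $\|\mathbf G_k\|\le\eta^{-1/2}$. Suppose this holds for all indices below $k$. Then $\|\mathbf V_j\|\le C'\eta^{-1/2}$ for $j<k$. Since $\mathbf W$ contracts disagreement by the factor $\lambda$, the consensus errors and the increments of $\mathbf Z$ up to index $k$ are at most $C'\sqrt\eta$.

Let $\mathbf E_j$ be $\mathbf G_j$ minus the exact local gradients at $\mathbf Z_j$. By Assumptions~\ref{a1} and~\ref{a3}, $\|\mathbf E_0\|\le C'$, and $\mathbf E_j-(1-\beta)\mathbf E_{j-1}$ is a martingale difference with second moment at most $C'(\beta^2+\|\mathbf Z_j-\mathbf Z_{j-1}\|^2)\le C'\eta$. Summing the recursion and adding the consensus error gives, for $j\le k$,
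\begin{equation}\label{eq:err}
\|\mathbf E_j\|^2+\|\bar{\mathbf G}_j-\nabla f_S(\bar x_j,\bar y_j)\|^2\le C'\big((1-\sqrt\eta)^j+\sqrt\eta\big).
\end{equation}
Strong concavity and~\eqref{eq:err} give $\|\bar y_{j+1}\|^2\le(1-\mu\tau\eta/2)\|\bar y_j\|^2+C'\eta$. So $\|\bar y_k\|\le C'$. Since $|\nabla F|\le C'(1+|y|)$, we get $\|\mathbf G_k\|\le C'$, with a constant independent of $k$. For small $\eta$ this closes the induction.

\emph{Comparison of laws.} On $[k\eta,(k+1)\eta]$, interpolate the network average by a process $\hat Z_t$ with constant drift $\bar{\mathbf G}_k\mathsf D$ and the Brownian noise of~\eqref{eq:sde}, whose increments we identify with $\eta\bar{\mathbf N}_k\mathsf D$. The variances match by the choice of $\sigma_x,\sigma_y$. The batches and the deviations of the noises from their averages are independent of this Brownian motion.

The process $\hat Z$ is then the solution of~\eqref{eq:sde} driven by $(B,B')+\int u_t\,dt$, where $u$ is adapted and $|u_t|\le C'|\bar{\mathbf G}_k-\nabla f_S(\hat Z_t)|$. We have $\|\hat Z_t-\hat Z_{k\eta}\|^2\le C'\eta$, so~\eqref{eq:err} gives
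\[
\E\int_0^T|u_t|^2dt\le C'T\sqrt\eta .
\]
The law of a Brownian motion with an adapted drift $u$ has relative entropy at most $\frac12\E\int|u_t|^2dt$ with respect to Wiener measure~\cite{lehec}. Data processing and Pinsker's inequality give the total variation bound $\varepsilon=C'\sqrt T\eta^{1/4}$.

Moving two laws by $\varepsilon$ each changes the additive privacy parameter by at most $(1+e^\theta)\varepsilon\le4\varepsilon$ when $\theta\le1$. This applies in both directions between the diffusion and the algorithm, which proves the last statement of Theorem~\ref{thm:net}. \qed

\end{document}
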